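# Optimal Public Debt Management with an Unknown Fiscal Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the debt-to-GDP model of Brachetta and Ceci for a government which does not know the fiscal multiplier, and hence may not know whether a surplus lowers or raises the debt ratio. The multiplier is a bounded random constant, learned from the effects of policy. Surplus and deficit have the same bound. The cost depends on the debt ratio and on an observed economic factor, and satisfies a power growth condition matched to the discount rate. For debt smoothing, with a cost having positive second derivative and a prior which is an exponential tilt of a law symmetric about one, we characterize all optimal policies. They are bang-bang, and switch when the estimated multiplier crosses one or the debt ratio crosses a continuous, belief-dependent threshold. For debt reduction, with a smooth convex cost of positive slope, we obtain a threshold rule for every bounded prior. In both cases optimal policies exist in the wide sense. When the multiplier has two possible values equidistant from one, there is no factor, and the uncontrolled log debt ratio is driftless, we find the threshold explicitly for every smooth, strictly U-shaped cost. This solves the discounted adaptive control problem of Beneš, Karatzas and Rishel without symmetry of the cost. For the quadratic debt cost, the explicit threshold falls as the government learns, whereas certainty equivalence would make it rise.

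***Keywords:*** Optimal stochastic control; government debt management; fiscal multiplier; adaptive control; free boundary.

***JEL Classification codes:*** C11, C61, E62, H63.

## 1. Introduction

A fiscal consolidation reduces the stock of debt, but it also reduces output. If the second effect is strong enough, the debt-to-GDP ratio rises and austerity defeats its purpose (see [11]). The strength of this effect is hard to measure: according to [3], forecasters substantially underestimated it early in the European debt crisis. A government must therefore act without being sure of the direction in which its instrument works.

Optimal debt ceilings have been studied by stochastic control methods in [6, 13, 14] and, with unobserved economic conditions, in [7]. In these works fiscal policy does not affect growth. Brachetta and Ceci [4] introduced this effect. In their linear model a primary surplus $u$, measured as a fraction of debt, lowers the growth rate by $\alpha u$. We call $\alpha$ the multiplier. They treat debt reduction and, for constant coefficients, debt smoothing. In both problems the optimal rule is reversed when $\alpha$ crosses one. Ceci and Semerari [8] add a cost of intervention. Both papers take $\alpha$ as known, and our question is what the government should do when it is not.

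This is a problem of Bayesian adaptive control with a gain of unknown sign. Its Hamilton-Jacobi-Bellman (HJB) equation is fully nonlinear and degenerate. The closest results are those of Beneš, Karatzas and Rishel [1], who steer a Brownian motion towards the origin under a quadratic cost, and of Karatzas and Ocone [16, 17], who treat more general costs and a finite horizon. There the symmetry of the data identifies the switching set, and it is optimal to act as if the estimated gain were the true one. Debt smoothing lacks this symmetry. The interest rate and growth produce a drift, and the cost $(x-\bar x)^2$ is not symmetric in $\log x$.

For general data, Cohen, Knochenhauer and Merkel [10] characterize the finite-horizon value as a viscosity solution and construct nearly optimal controls. They report that no explicit solutions are known beyond [1, 16, 17] (see [10, Remark 3.7]). The recent paper [15] treats an unknown gain under a different criterion, minimax regret with an action cost.

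We assume throughout that $\alpha$ is bounded and constant in time, that $u\in[-U,U]$, and that the cost does not depend on $u$. Under the regularity and growth conditions of Sections 2 and 3, we obtain two main results.

The first, Theorem 6.1, holds in the model with a correlated stochastic factor driving the interest rate and growth. It proves that wide-sense optimal policies exist and gives a necessary and sufficient condition for optimality. For debt smoothing the rule is

$$u_t=U\,\operatorname{sgn}(1-\hat\alpha_t)\,\operatorname{sgn}(X_t-\tilde x_t),$$

where $X$ is the debt ratio, $\hat\alpha$ is the posterior mean, and $\tilde x_t$ is a continuous function of time, belief and the factor. Here the prior must be an exponential tilt of a law symmetric about one, or lie on one side of one. Every Gaussian law truncated to $[0,2]$ is allowed. For debt reduction, and for the symmetric driftless problem of [1], we obtain a threshold rule with an arbitrary bounded prior.

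The second, Theorem 7.1, concerns the case with no factor, no drift in $\log X$, and $\alpha=1\pm d$. Let $\sigma$ be the volatility, $\lambda$ the discount rate, $\beta=dU/\sigma$ and $k=\sqrt{2\lambda+\beta^2}$. For any strictly U-shaped cost $f$, the threshold at posterior odds $e^{\pm2\beta\zeta}$, $\zeta>0$, is the unique root of

$$\int_0^{\zeta}\sinh(k(\zeta-s))\sinh(\beta(\zeta-s))\,\big[f(\tilde xe^{\sigma s})-f(\tilde xe^{-\sigma s})\big]\,ds=0 .$$

It is independent of the belief exactly when $f$ is symmetric in $\log x$. For $f=(x-\bar x)^2$ it lies above the threshold of an informed government, while the certainty equivalent threshold lies below.

Our method is to recast the problem as an optimal coupling of two Brownian motions and to study the mixed derivative of the value function. Several ingredients come from elsewhere. Identity (4.4) is the interchange identity of two-armed bandit theory [2, 12], used with general utilities in [9]. Bellman equations with two operators were studied in [5]. Integration along the directions of diffusion, combined with smooth fit, appears in [1, 16, 19]. The new steps are the strict monotonicity in Proposition 4.3, a verification argument which needs only continuity of the threshold, and the exact integration of the free boundary condition.

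Sections 2 and 3 describe the model and the control problem. Section 4 constructs a candidate value function, and Section 5 proves a Verification Theorem. Section 6 gives the optimal fiscal policy, and Section 7 the explicit solutions.

## 2. Model formulation

As in [4, Example 2.1], the debt-to-GDP ratio $X$ and the factor $Z$ follow

$$
\begin{aligned}
dX_t&=X_t\big[(r(Z_t)-g_0(Z_t)+(\alpha-1)u_t)\,dt+\sigma\,dW_t\big], & X_0&=x>0,\\
dZ_t&=b_Z(Z_t)\,dt+\sigma_Z(Z_t)\,dW^Z_t, & Z_0&=z .
\end{aligned}
$$

Here $r$ is the interest rate, $g_0$ is the growth rate without intervention, and the Brownian motions $W,W^Z$ have correlation $\rho$. Positive values of $u$ are surpluses. The multiplier $\alpha$ is a random variable independent of $(W,W^Z)$. The government observes $X$ and $W^Z$, but neither $\alpha$ nor $W$.

**Assumption 2.1.**

- $b_Z,\sigma_Z$ are Lipschitz, and $r,g_0$ are bounded and continuous;
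- $\sigma>0$ and $|\rho|<1$;
- $u_t\in[-U,U]$ for a constant $U>0$;
- $\alpha$ is bounded and not almost surely equal to $1$.

We normalize by setting

$$\gamma=\sigma\sqrt{1-\rho^2},\qquad Y=\gamma^{-1}\log X,\qquad a=u/U,\qquad \theta=(\alpha-1)U/\gamma ,$$

and we let $K$ be the essential supremum of $|\theta|$. Then $Y_t=y+N_t+B_t$, where

$$N_t=\frac1\gamma\Big(\int_0^t\big(r(Z_s)-g_0(Z_s)-\tfrac12\sigma^2\big)ds+\sigma\rho W^Z_t\Big),\qquad dB_t=\theta a_t\,dt+dW^\perp_t ,$$

and $W^\perp$ is a Brownian motion independent of $W^Z$. Both $N$ and $B$ are observed.

We write the prior law of $\theta$ as $e^{\zeta\vartheta}\nu(d\vartheta)/F(0,\zeta)$, where $\nu$ is a probability on $[-K,K]$, $\zeta\in\mathbb R$, and

$$F(t,\zeta)=\int e^{\vartheta\zeta-\vartheta^2t/2}\,\nu(d\vartheta).$$

Put $\zeta_t=\zeta+\int_0^ta_s\,dB_s$ and $A_t=\int_0^ta_s^2\,ds$. The likelihood of the value $\vartheta$ is $L^\vartheta_t=\exp(\vartheta(\zeta_t-\zeta)-\vartheta^2A_t/2)$. The posterior mean of the multiplier is therefore

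$$\hat\alpha_t=1+\frac\gamma U\,\frac{F_\zeta}{F}(A_t,\zeta_t).$$

**Definition 2.1.** The prior is *balanced* if $\nu$ can be chosen symmetric. We then make this choice, so that $\operatorname{sgn}(\hat\alpha_t-1)=\operatorname{sgn}\zeta_t$.

**Example 2.1.** A Gaussian law for $\alpha$ with any mean and variance, truncated to an interval centred at $1$, is balanced. So is a law with arbitrary positive weights on $\{1-d,1+d\}$. A balanced prior may thus strongly favour either side of $1$.

## 3. Problem formulation

As usual under partial observation, policies are defined under a reference probability for which the observations are Brownian motions.

**Definition 3.1** (Admissible fiscal policies). An admissible policy consists of a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$, a standard two-dimensional $\mathbb F$-Brownian motion $(B,W^Z)$, and an $\mathbb F$-progressive process $u$ with values in $[-U,U]$.

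The filtration may contain additional randomness, so these are the wide-sense controls of [1]. Set $X=e^{\gamma(y+N+B)}$. By Girsanov's theorem, the cost of $u$ when $\theta=\vartheta$ is

$$J_\vartheta(y,z;u)=\mathbb E\int_0^\infty e^{-\lambda s}L_s^\vartheta f(X_s,Z_s)\,ds .$$

The government minimizes the average of $J_\vartheta$ under its prior. To include all later beliefs, we consider

$$\mathcal J(t,\zeta,y,z;u)=\int e^{\vartheta\zeta-\vartheta^2t/2}J_\vartheta(y,z;u)\,\nu(d\vartheta). \tag{3.1}$$

The government's objective is $\mathcal J(0,\zeta,y,z;u)/F(0,\zeta)$. We call $\inf_u\mathcal J$ the value function.

**Assumption 3.1.** The functions $f\ge0$ and $f_x$ are continuous, and $f+x|f_x|\le C(x^{m_1}+x^{m_2})$ for some $m_1\le0\le m_2$. Moreover $\lambda>\max\{0,\lambda_{m_1},\lambda_{m_2}\}$, where

$$\lambda_m=\sup_z m\,(r(z)-g_0(z))+|m|\gamma K+\tfrac12m(m-1)\sigma^2 .$$

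Assumptions 2.1 and 3.1 are in force throughout. The next one is imposed in Sections 4 and 6. We write $\varphi(y,z)=f(e^{\gamma y},z)$.

**Assumption 3.2.** The derivative $f_{xx}$ is continuous, $x^2|f_{xx}|\le C(x^{m_1}+x^{m_2})$, and one of the following holds.

- **(S)** *Debt smoothing.* $f_{xx}>0$, and either the prior is balanced, or $\alpha\ge1$ a.s., or $\alpha\le1$ a.s.
- **(R)** *Debt reduction.* $f_x>0$ and $f_{xx}\ge0$. The prior is arbitrary.
- **(T)** *Symmetric tracking.* $\rho=0$, $r-g_0\equiv\sigma^2/2$, and $\varphi$ is even and convex in $y$, with $\varphi_y>0$ for $y>0$. The prior is arbitrary.

**Notation 3.1.** We put

$$c=F(t,\zeta)\varphi(y,z),\qquad \Psi=F(t,\zeta)\,(e^{m_1\gamma y}+e^{m_2\gamma y}).$$

Bounded shifts of $(t,\zeta,y)$ change $\Psi$ by a bounded factor. Given a starting pair $(t,z)$ and a function $g(t,\zeta,y,z)$, we define the random function

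$$[g]_s(\zeta,y)=e^{-\lambda s}g(t+s,\zeta,y+N_s,Z_s).$$

The Laplacian $\Delta$ and the pairing $\langle\cdot,\cdot\rangle$ refer to $(\zeta,y)\in\mathbb R^2$. The constant $C$ may change from line to line, and $\operatorname{sgn}0=0$.

Given a policy, adjoin to $\mathbb F$ an independent Brownian motion $B'$ and set

$$\xi_s=\zeta_s+\int_0^s\sqrt{1-a_\tau^2}\,dB'_\tau,\qquad \Pi_s=(\xi_s,y+B_s),\qquad S_s=(t+s,\xi_s,Y_s,Z_s).$$

The coordinates of $\Pi$ are Brownian motions with instantaneous correlation $a$. If $|a|=1$ a.e., then $\xi_s=\zeta_s$.

**Proposition 3.1.** *For every admissible policy:*

1. $\mathcal J(t,\zeta,y,z;u)=\mathbb E\int_0^\infty[c]_s(\Pi_s)\,ds$.
2. $\mathbb E[\Psi]_s(\Pi_s)\le e^{-\varepsilon_0s}\Psi(t,\zeta,y)$, *where* $\varepsilon_0=\lambda-\max_i\lambda_{m_i}>0$.
3. *If all the $(t,z)$-sections of a Borel set $\Gamma$ are Lebesgue null in $\mathbb R^2$, then $|a_s|=1$ for $ds\otimes d\mathbb P$-a.e. point of $\{S_s\in\Gamma\}$.*

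*Items 2 and 3 hold whenever $(B,B',W^Z)$ is a Brownian motion of a filtration for which $a$ is progressive.*

*Proof.* Conditionally on the original system, $\xi_s-\zeta_s$ is centred Gaussian with variance $s-A_s$. Hence the conditional mean of $F(t+s,\xi_s)$ is $F(t+A_s,\zeta_s)$, which gives item 1.

The process $(B,B')$ remains a Brownian motion when the whole path of $W^Z$ is added to the filtration at time zero. The bracket of $\vartheta\xi+m\gamma B$ grows at rate at most $(|\vartheta|+|m|\gamma)^2$, so

$$\mathbb E\big[e^{\vartheta(\xi_s-\zeta)-\vartheta^2s/2+m\gamma B_s}\mid W^Z\big]\le e^{(|m|\gamma K+m^2\gamma^2/2)s}.$$

Multiplying by $e^{m\gamma N_s}$ and taking expectations gives the bound $e^{\lambda_ms}$. Item 2 follows.

For item 3 we use Krylov's estimate [18, Section 2.2]. If $M$ is a continuous martingale in $\mathbb R^2$ with $d\langle M\rangle_s=\mathsf a_s\,ds$ and $\mathsf a$ bounded, and $\tau$ is its exit time from a ball, then

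$$\mathbb E\int_0^{T\wedge\tau}(\det\mathsf a_s)^{1/3}g(s,M_s)\,ds\le C\|g\|_{L^3}$$

for all Borel $g\ge0$. Apply it to the conditional law of $\Pi$ given $W^Z$, with $g(s,\zeta',y')=\mathbf 1_\Gamma(t+s,\zeta',y'+N_s,Z_s)$. The right side is zero, and $\det\mathsf a_s=1-a_s^2$. ∎

We also note that $\sup_{s,\tau\le T}[\Psi]_s(\Pi_\tau)$ has moments of all orders, bounded uniformly over policies. It will serve as the dominating variable on finite time intervals.

## 4. Properties of the value function

By Proposition 3.1, the government chooses the correlation of two Brownian motions. Since $\min_{|a|\le1}aV_{\zeta y}=-|V_{\zeta y}|$, the HJB equation is

$$V_t+\tfrac12\Delta V-|V_{\zeta y}|+\mathcal LV-\lambda V+c=0,$$

where $\mathcal L$ is the generator of $(y+N,Z)$. We use a weak form which needs no derivatives in $z$. With $w=V_{\zeta y}$, it requires that for every starting pair $(t,z)$ and every $\psi\in C_c^\infty([0,\infty)\times\mathbb R^2)$ the process

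$$\langle[V]_s,\psi(s)\rangle+\int_0^s\Big(\big\langle[V]_\tau,(\tfrac12\Delta-\partial_\tau)\psi(\tau)\big\rangle+\big\langle[c-|w|]_\tau,\psi(\tau)\big\rangle\Big)d\tau \tag{4.1}$$

be a martingale in the filtration of $W^Z$. We now construct such a $V$. Section 5 will identify it with the value function.

The case $\alpha\le1$ reduces to $\alpha\ge1$ by changing the signs of $\theta$, $a$ and $\zeta$. We treat the remaining cases together by naming the variables as follows.

| Case | $(p,q)$ | $\kappa$ | $D$ |
|---|---|---|---|
| (S), balanced prior | $(\zeta,y)$ | $\gamma$ | $(0,\infty)$ |
| (S), $\alpha\ge1$ | $(\zeta,y)$ | $\gamma$ | $\mathbb R$ |
| (R) | $(y,\zeta)$ | $0$ | $\mathbb R$ |
| (T) | $(y,\zeta)$ | $0$ | $(0,\infty)$ |

Since $\varphi_{yy}-\gamma\varphi_y=\gamma^2x^2f_{xx}$ and $0<F_{\zeta\zeta}\le K^2F$, in every case we have

$$0\le c_{pp}\le C\Psi,\qquad (\partial_q-\kappa)c_{pq}>0\quad\text{for }p\in D. \tag{4.2}$$

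We call $D=(0,\infty)$ the *even case*. There $c$ is even in $p$, and the shift by $N$ does not move $p$.

For $0<h\le1/2$ define

$$P_\pm g(p,q)=\tfrac12\big(g(p+h,q\pm h)+g(p-h,q\mp h)\big),$$

$$\mathsf Mg=\min\{P_+g,P_-g\},\qquad \Box=P_+-P_-,\qquad Qg=\mathbb E[g]_{h^2}.$$

Let $V^{h,0}=0$ and $V^{h,n+1}=h^2c+Q\mathsf MV^{h,n}$. These functions increase to a limit $V^h$ satisfying

$$V^h=h^2c+Q\mathsf MV^h . \tag{4.3}$$

Put $D_h=\{0,h,2h,\dots\}$ in the even case and $D_h=\mathbb R$ otherwise.

**Proposition 4.1.** *The functions $V^h$ are locally equicontinuous. Uniformly in $h$, they satisfy $0\le V^h\le C\Psi$ and*

$$V^h(p+\eta,q)+V^h(p-\eta,q)-2V^h(p,q)\le C\eta^2\Psi,\qquad|\eta|\le1 .$$

*Moreover $g=V^h$ has the following properties:*

- (a) *$g(p+2h,q)+g(p-2h,q)\ge2g(p,q)$ for all $p,q$;*
- (b) *$q\mapsto e^{-\kappa q}\,\Box g(p,q)$ is nondecreasing for $p\in D_h$;*
- (c) *in the even case, $g$ is even in $p$.*

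*Proof.* Let $t_j=jh^2$, and let $\epsilon_i$ be independent fair signs, independent of $W^Z$. By backward induction,

$$V^{h,n}=\inf\ \mathbb E\sum_{j<n}h^2[c]_{t_j}\Big(\zeta+h\sum_{i\le j}\epsilon_i,\ y+h\sum_{i\le j}a_i\epsilon_i\Big),$$

where $a_i\in\{-1,1\}$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$ and of $W^Z$ on $[0,t_i]$. This set of strategies does not depend on the starting point. As $\cosh v\le e^{v^2/2}$, the estimate of Proposition 3.1(2) also holds for these walks. Together with (4.2), it gives the two bounds for each strategy, hence for the infimum.

The same estimate shows that the terms with $t_j>T$ are uniformly small for large $T$. For $t_j\le T$ the terms $[c]_{t_j}$ are bounded in $L^2$ and the walks are tight. Also $(N,Z)$ depends continuously on $z$, uniformly on $[0,T]$ in probability. Since $c$ is continuous, equicontinuity follows.

Properties (a)–(c) are preserved by sums, limits and $Q$. They hold for $c$ by (4.2), because $\Box c$ is half the integral of $c_{pq}$ over the square of side $2h$ centred at $(p,q)$. It remains to show that $\mathsf M$ preserves them. For (c), reflection in $p$ exchanges $P_+$ and $P_-$.

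For (a), the claim is clear if the same sign attains the minimum at $p+2h$ and $p-2h$. If the signs are $e$ and $-e$ respectively, then

$$
\begin{aligned}
\mathsf Mg(p+2h,q)+\mathsf Mg(p-2h,q)
&=\tfrac12\sum_\pm\big(g(p\pm3h,q+eh)+g(p\pm h,q-eh)\big)\\
&\ge\tfrac12\sum_\pm\big(g(p\pm h,q+eh)+g(p\pm h,q-eh)\big).
\end{aligned}
$$

The last expression is $(P_+g+P_-g)(p,q)\ge2\mathsf Mg(p,q)$.

For (b), write $\mathsf Mg=P_+g-(\Box g)^+=P_-g-(\Box g)^-$. Since $P_+$ and $P_-$ commute,

$$\Box\mathsf Mg=P_-(\Box g)^+-P_+(\Box g)^- . \tag{4.4}$$

On $D_h$, both $e^{-\kappa q}(\Box g)^+$ and $-e^{-\kappa q}(\Box g)^-$ are nondecreasing in $q$. This proves (b) whenever $p\pm h\in D_h$. The only other point is $p=0$ in the even case, where $\Box\mathsf Mg=0$ by (c). ∎

Fix a sequence $h\to0$ along which $V^h$ converges locally uniformly, and call the limit $V$.

**Proposition 4.2.** *The function $V$ is convex in $p$, and $V_p$ exists and is jointly continuous. The function $V_p$ is locally Lipschitz in $q$, with a right derivative $w$ satisfying $|w|\le C\Psi$. For $p\in D$, $e^{-\kappa q}w$ is nondecreasing in $q$. The processes (4.1) are martingales.*

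*Proof.* By Proposition 4.1, $V$ is convex and locally semiconcave in $p$. So it is differentiable in $p$, and convexity makes $V_p$ jointly continuous. Put

$$d^h(p,q)=\frac{V^h(p+h,q)-V^h(p-h,q)}{2h},\qquad w^h=\frac{\Box V^h}{2h^2}=\frac{d^h(p,q+h)-d^h(p,q-h)}{2h}.$$

By (a), $d^h$ lies between the difference quotients of $V^h$ over $[p-h-2nh,p-h]$ and $[p+h,p+h+2nh]$, for every $n\ge1$. Hence $|d^h|\le C\Psi$, and $d^h\to V_p$ locally uniformly.

For $p\in D_h$, property (b) gives

$$w^h(p,q)\;2h\sum_{j=0}^{n-1}e^{2\kappa jh}\le d^h(p,q+(2n-1)h)-d^h(p,q-h).$$

Choosing $2nh\in[1,2]$ yields $w^h\le C\Psi$. Summing downwards yields $w^h\ge-C\Psi$.

Let $(t_h,p_h,z_h)\to(t,p,z)$ with $p_h\in D_h$. The functions $e^{-\kappa q}w^h(t_h,p_h,q,z_h)$ are nondecreasing in $q$, locally uniformly bounded, and converge to $e^{-\kappa q}\partial_qV_p$ in distributions. This gives the stated properties of $w$. It also gives $w^h(t_h,p_h,q_h,z_h)\to w(t,p,q,z)$ whenever $q_h\to q$ and $q$ is a continuity point of $w(t,p,\cdot,z)$. In the even case, negative $p$ are covered by symmetry.

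Finally, let $\bar P=\frac12(P_++P_-)$, so that $\mathsf MV^h=\bar PV^h-h^2|w^h|$. By (4.3) and the Markov property,

$$[V^h]_{t_j}=h^2[c]_{t_j}+\mathbb E\big[\bar P[V^h]_{t_{j+1}}-h^2[|w^h|]_{t_{j+1}}\ \big|\ W^Z_\tau,\ \tau\le t_j\big].$$

Multiply by $h\,\psi(t_j)$, sum over $p\in h\mathbb Z$ and integrate in $q$. The operator $\bar P$ is symmetric for this pairing, and

$$\bar P\psi(t_j)=\psi(t_{j+1})+h^2(\tfrac12\Delta-\partial_\tau)\psi(t_j)+O(h^4).$$

Summing over $j$ shows that a Riemann sum version of (4.1) is a martingale, up to an error tending to zero in $L^1$. By dominated convergence it converges to (4.1) in $L^1$. ∎

Monotonicity alone would allow $w$ to vanish on an interval, on which the policy would be undetermined. The next result excludes this.

**Proposition 4.3.** *For every $(t,z)$ and $p\in D$, the function $q\mapsto e^{-\kappa q}w$ is strictly increasing.*

*Proof.* Let $\mathcal D=\partial_q-\kappa$. On $D\times\mathbb R$, $\mu_s=\mathcal D[w]_s$ is a nonnegative measure. Taking absolute values does not increase variation, so the measure $\mathcal D[|w|]_s$ lies between $-\mu_s$ and $\mu_s$.

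Let $\omega\ge0$ be smooth, with compact support in $[0,\infty)\times D\times\mathbb R$, and suppose that

$$\tfrac12(\partial_p\pm\partial_q)^2\omega-\partial_s\omega\ge0\qquad\text{for both signs}. \tag{4.5}$$

Equivalently, $(\frac12\Delta-\partial_s)\omega\ge|\omega_{pq}|$. Taking expectations in (4.1) with $\psi=(-\partial_q-\kappa)\omega_{pq}$, we obtain

$$\langle\mu_0,\omega(0)\rangle\ge\mathbb E\int_0^\infty\big\langle[\mathcal Dc_{pq}]_s,\omega(s)\big\rangle\,ds . \tag{4.6}$$

Fix a point of $D\times\mathbb R$ and use it as the origin of the $(p,q)$ coordinates. Let $\eta>0$ be small. Let $G(\tau,p)$ be the centred Gaussian density of variance $\tau$, and let $\Theta$ be smooth, convex, nondecreasing and zero exactly on $(-\infty,0]$. Put

$$R=\sqrt{p^2+3\tau},\qquad\chi=\eta^2-q^2-9\eta R,\qquad\omega^0=G\,\Theta(\chi).$$

On $\{\chi>0\}$ we have $|q|<\eta$ and $|p|\le R<\eta/9$. Since $G$ solves the heat equation and $\Theta''\ge0$,

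$$\big(\tfrac12(\partial_p\pm\partial_q)^2-\partial_\tau\big)\omega^0\ge G\,\Theta'(\chi)\Big(\tfrac12\Delta\chi-\chi_\tau-\frac p\tau(\chi_p\pm\chi_q)\Big).$$

Using $R_{pp}\le1/R$ and $R_\tau=3/(2R)$, on $\{\chi>0\}$ the last bracket is at least

$$9\eta\,\frac{\tau+p^2}{\tau R}-1-\frac{2\eta|p|}{\tau}\ \ge\ \frac{\eta R}{\tau}-1\ \ge\ \frac{3\eta}R-1\ >0 .$$

Hence $\omega(s)=\omega^0(s+\varepsilon)$ satisfies (4.5) for every $\varepsilon>0$.

Let $M(p)$ be the integral of $\Theta(\eta^2-q^2)$ against the measure $\mathcal Dw(t,p,\cdot,z)$. Integrating by parts twice and using the continuity of $V_p$, we see that $M$ is continuous. The left side of (4.6) is at most $\int_{|p|\le\eta/9}G(\varepsilon,p)M(p)\,dp$, which tends to $M(0)$ as $\varepsilon\to0$. By (4.2) and Fatou's lemma, the right side has a positive lower limit. Thus $M(0)>0$. The point and $\eta$ were arbitrary, so $\mathcal Dw(t,p,\cdot,z)$ charges every interval. ∎

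**Corollary 4.1.** *There is a continuous function $b:[0,\infty)\times D\times\mathbb R\to[-\infty,+\infty]$ such that, for $p\in D$, $\pm w$ is locally bounded below by a positive constant on $\{\pm(q-b(t,p,z))>0\}$.*

*Proof.* By Proposition 4.3 there is a unique $b$ such that $w<0$ for $q<b$ and $w>0$ for $q>b$. Let $b(t,p,z)<q_1<q_2$. Then $V_p|_{q=q_2}-V_p|_{q=q_1}>0$, and by continuity this difference exceeds some $\eta>0$ near $(t,p,z)$. In that neighbourhood, monotonicity gives

$$e^{-\kappa q}w\int_{q_1}^{q_2}e^{\kappa q'}dq'\ge\eta\qquad\text{for all }q\ge q_2 .$$

This proves the lower bound for $w$ and the upper semicontinuity of $b$. The argument below the threshold is symmetric. ∎

## 5. Characterization of the value function

Neither $w$ nor $b$ is known to be smooth, and under a bang-bang policy $\Pi$ is degenerate. We therefore prove a Verification Theorem for the following class.

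**Definition 5.1.** Let $(p,q)$ be $(\zeta,y)$ or $(y,\zeta)$, and let $D$ be $\mathbb R$ or $(0,\infty)$. Given a continuous $b:[0,\infty)\times D\times\mathbb R\to[-\infty,+\infty]$, put

$$\Sigma=\begin{cases}\operatorname{sgn}(q-b(t,p,z))&\text{if }D=\mathbb R,\\ \operatorname{sgn}(p)\operatorname{sgn}(q-b(t,|p|,z))&\text{if }D=(0,\infty),\end{cases}$$

with $\Sigma=0$ at $p=0$ in the second case. We call $(V,w,b)$ a *threshold solution* if:

- $V$ is continuous, $w$ is Borel, and $|V|+|w|\le C\Psi$;
- for every $(t,z)$, $w=V_{\zeta y}$ in distributions and the processes (4.1) are martingales;
- on the open set $\{\Sigma\ne0\}$, $\Sigma w$ is locally bounded below by a positive constant.

**Theorem 5.1** (Verification Theorem). *Let $(V,w,b)$ be a threshold solution. Then $V=\inf_u\mathcal J$, and the infimum is attained from every starting point. A policy is optimal if and only if, $ds\otimes d\mathbb P$-a.e.,*

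$$|a_s|=1,\qquad\text{and}\qquad a_s=-\Sigma(t+s,\zeta_s,Y_s,Z_s)\ \text{ whenever this is nonzero}. \tag{5.1}$$

*Proof.* *Step 1: a mollified identity.* Fix a policy. For a probability density $\psi\in C_c^\infty(\mathbb R^2)$, write $g^\psi=\int g(\cdot+e)\psi(e)\,de$, the shift acting on $(\zeta,y)$. Put

$$\ell^\psi_s=[\,|w|^\psi]_s(\Pi_s)+a_s[w^\psi]_s(\Pi_s)\ge0 .$$

We claim that

$$[V^\psi]_s(\Pi_s)+\int_0^s\big([c^\psi]_\tau(\Pi_\tau)-\ell_\tau^\psi\big)d\tau \tag{5.2}$$

is a martingale.

For $s<s'$, split the increment of $[V^\psi](\Pi)$ at $[V^\psi]_{s'}(\Pi_s)$. To the change in $\Pi$ apply Itô's formula, in the filtration enlarged by the path of $W^Z$. To the change in time apply (4.1) with translates of $\psi$. By continuity in the translation, we may then substitute the $\mathcal F_s$-measurable point $\Pi_s$. The increment thus has the same conditional mean given $\mathcal F_s$ as

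$$\int_s^{s'}\Big([\tfrac12\Delta V^\psi]_{s'}(\Pi_\tau)+a_\tau[w^\psi]_{s'}(\Pi_\tau)-[\tfrac12\Delta V^\psi+c^\psi-|w|^\psi]_\tau(\Pi_s)\Big)d\tau .$$

The functions $\Delta V^\psi$, $w^\psi=V^\psi_{\zeta y}$ and $c^\psi$ are jointly continuous, and $|w|^\psi$ is continuous in $(\zeta,y)$. All are bounded by $C\Psi$. Summing over a partition and letting its mesh tend to zero proves the claim.

*Step 2: the loss rate.* Let $\psi_n$ be any densities whose supports shrink to the origin. Then $0\le\ell^{\psi_n}_s\le C[\Psi]_s(\Pi_s)$ uniformly in $n$. A subsequence converges weakly in $L^2([0,T]\times\Omega)$, for every $T$, to a progressive process $\ell\ge0$. By (5.2),

$$[V]_s(\Pi_s)+\int_0^s\big([c]_\tau(\Pi_\tau)-\ell_\tau\big)d\tau$$

is a martingale. A continuous martingale of finite variation is constant, so $\ell$ does not depend on the choice of $\psi_n$. By Fatou's lemma, for every such choice,

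$$\liminf_n\ell^{\psi_n}\le\ell\le\limsup_n\ell^{\psi_n}\qquad\text{a.e.} \tag{5.3}$$

Letting $s\to\infty$ and using Proposition 3.1, we get

$$\mathcal J(t,\zeta,y,z;u)-V(t,\zeta,y,z)=\mathbb E\int_0^\infty\ell_s\,ds\ge0 . \tag{5.4}$$

*Step 3: when the loss vanishes.* On $\{\Sigma(S_s)\ne0\}$ we have $\ell^{\psi_n}_s=(1+a_s\Sigma(S_s))\,[|w|^{\psi_n}]_s(\Pi_s)$ for large $n$, and the last factor has a positive lower limit. By (5.3), a.e. on this set, $\ell_s=0$ if and only if $a_s=-\Sigma(S_s)$.

On $\{\Sigma(S_s)=0\}$ we have $|a_s|=1$ a.e., by Proposition 3.1(3). We show that $\ell=0$ a.e. there, for every policy. The $p$-coordinate of $S$ is a continuous semimartingale whose bracket grows at rate at least one, so it spends no time at $0$. It therefore suffices to consider the graph $\{q=b\}$, with $b$ extended evenly when $D=(0,\infty)$.

Write this graph as an increasing union of compact sets $\Gamma_n$. Choose $0<\varepsilon_n\le1/n$ so that, from any point of $\Gamma_n$, moving $p$ by at most $\varepsilon_n$ changes $b$ by less than $1/n$. When $D=(0,\infty)$, require also that it preserve the sign of $p$. Take densities $\psi_n^\pm$ supported in

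$$\{|e_p|\le\varepsilon_n,\quad 1/n\le\pm e_q\le2/n\}.$$

At a point of $\Gamma_n$, one of these densities sees only positive values of $w$ and the other only negative values. Which is which does not depend on $n$. Hence, if $S_s$ is on the graph and $|a_s|=1$, one of the two sequences $\ell_s^{\psi_n^\pm}$ is eventually zero. By (5.3), $\ell_s=0$.

Consequently $\mathcal J=V$ if and only if $a_s=-\Sigma(S_s)$ a.e. on $\{\Sigma(S_s)\ne0\}$. In that case $|a|=1$ a.e. and $\xi_s=\zeta_s$. Thus $\mathcal J=V$ is equivalent to (5.1).

*Step 4: existence.* Define $a^n$ recursively. On $[j/n,(j+1)/n)$ it equals $-\Sigma$ evaluated at the state $S^n_{j/n}$, or $1$ if that value is zero. The laws of $(\xi^n,B,W^Z,N,Z,\int_0^\cdot a^n_s\,ds)$ are tight, since the first five components have fixed laws and the last is Lipschitz. By Skorokhod's theorem we may assume that a subsequence converges a.s., locally uniformly, to $(\xi,B,W^Z,N,Z,\int_0^\cdot a_s\,ds)$, where $|a|\le1$.

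The joint law of $(W^Z,N,Z)$ is unchanged. In the filtration generated by the limit, $\xi$, $B$ and $W^Z$ are Brownian motions, $d\langle\xi,B\rangle=a\,ds$, and the other cross brackets vanish. On an extension of the space we may therefore write $d\xi=a\,dB+\sqrt{1-a^2}\,dB'$, with $(B,B',W^Z)$ a Brownian motion.

The sets $\{\Sigma=\pm1\}$ are open, so uniform convergence gives $a_s=-\Sigma(S_s)$ a.e. on $\{\Sigma(S_s)\neq0\}$. Elsewhere $|a_s|=1$ a.e., by Proposition 3.1(3). Hence $u=Ua$ is admissible and satisfies (5.1). ∎

**Remark 5.1.** The policies in Step 4 use only observed data and are revised at discrete dates. By uniform integrability their costs converge to $V$, so additional randomness does not lower the value. Note also that $V$ determines $w$ a.e., and hence determines the continuous function $b$ once $(p,q)$ and $D$ are fixed.

## 6. The optimal fiscal policy

**Theorem 6.1.** *Let Assumptions 2.1, 3.1 and 3.2 hold. An optimal policy exists for every initial state. There is a continuous threshold function, $\tilde x$ with values in $[0,+\infty]$ or $\tilde\zeta$ with values in $[-\infty,+\infty]$, with the following property. A policy is optimal if and only if, $dt\otimes d\mathbb P$-a.e., $|u_t|=U$ and*

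$$
u_t=\begin{cases}
U\,\operatorname{sgn}(1-\hat\alpha_t)\,\operatorname{sgn}\big(X_t-\tilde x(t,\zeta_t,Z_t)\big)&\text{in case (S)},\\[2pt]
U\,\operatorname{sgn}\big(\tilde\zeta(t,Y_t,Z_t)-\zeta_t\big)&\text{in case (R)},\\[2pt]
U\,\operatorname{sgn}(Y_t)\,\operatorname{sgn}\big(\tilde\zeta(t,|Y_t|,Z_t)-\zeta_t\big)&\text{in case (T)},
\end{cases}
$$

*whenever the right side is nonzero. For a balanced prior, $\tilde x$ is defined for $\zeta\ne0$ and is even in $\zeta$. In case (T), $\tilde\zeta$ is defined for $|y|>0$.*

*Proof.* Propositions 4.1 and 4.2 and Corollary 4.1 provide a threshold solution. Apply Theorem 5.1, with $\tilde x=e^{\gamma b}$ in case (S) and $\tilde\zeta=b$ in the other cases. ∎

Doubt about the multiplier is thus no reason to moderate the intervention. In case (S) with a balanced prior, the evidence plays two separate roles. Its sign selects the instrument which is believed to reduce debt. Its strength $|\zeta_t|$ sets the debt level above which that instrument is used. In case (R), the government runs the maximum surplus while the evidence for a large multiplier is below a critical level, and the maximum deficit above it.

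Case (S) includes a known multiplier, $\nu=\delta_\vartheta$ with $\vartheta\ne0$. Then $V=Fv_\vartheta$, where $v_\vartheta=\inf_uJ_\vartheta$, and $w=\vartheta F\partial_yv_\vartheta$. So the threshold is a continuous function $\tilde x_\vartheta(z)$ of the factor alone, and $v_\vartheta$ is strictly decreasing below it and strictly increasing above it. This extends the smoothing rule of [4], for equal bounds, to the model with a stochastic factor. We call $\tilde x_\vartheta$ the *informed threshold*.

**Proposition 6.1.** *In case (S), let $t_n\to\infty$ and $\zeta_n/t_n\to\vartheta$, where $\vartheta\ne0$ belongs to the support of $\nu$. Then $\tilde x(t_n,\zeta_n,z)\to\tilde x_\vartheta(z)$ for every $z$.*

*Proof.* By symmetry we may take $\vartheta>0$. Let $\nu_n$ be the probability proportional to $e^{-t_n(\vartheta'-\zeta_n/t_n)^2/2}\nu(d\vartheta')$. Then $\nu_n\to\delta_\vartheta$ weakly. By (3.1) and Theorem 5.1,

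$$\frac{V(t_n,\zeta_n+\eta,y,z)}{F(t_n,\zeta_n)}=\inf_u\int e^{\eta\vartheta'}J_{\vartheta'}(y,z;u)\,\nu_n(d\vartheta').$$

The truncation argument in Proposition 4.1 shows that $J_{\vartheta'}$ is bounded and continuous in $\vartheta'\in[-K,K]$, uniformly in $u$. So the right side tends to $e^{\eta\vartheta}v_\vartheta(y,z)$.

The left side is convex in $\eta$, so the derivatives at $\eta=0$ converge as well:

$$V_\zeta(t_n,\zeta_n,y,z)/F(t_n,\zeta_n)\to\vartheta\,v_\vartheta(y,z).$$

If $y_1<y_2$ lie above the informed threshold, then eventually $V_\zeta$ is larger at $y_2$ than at $y_1$, which forces $b(t_n,\zeta_n,z)<y_2$. The argument below the informed threshold is symmetric. ∎

Under an optimal policy and the true dynamics, $\zeta_t-\theta t$ is a Brownian motion, so $\zeta_t/t\to\theta$. Hence, on $\{\alpha\ne1\}$, the government's threshold converges almost surely to the informed one.

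## 7. Explicit solutions for debt smoothing

### 7.1. Two competing multipliers

In this section there is no factor: $\rho=0$, $f=f(x)$, and $r-g_0=\sigma^2/2$. The last condition is the borderline between the strong and weak economies of [4]. Thus $N=0$ and $\gamma=\sigma$. The multiplier takes the two values $1\pm d$, with arbitrary positive probabilities. Put

$$\beta=\frac{dU}\sigma,\qquad k=\sqrt{2\lambda+\beta^2},\qquad H(s)=\sinh(ks)\sinh(\beta s).$$

Then $F=e^{-\beta^2t/2}\cosh\beta\zeta$, and the posterior odds of $1+d$ against $1-d$ are $e^{2\beta\zeta_t}$. With $\bar m=\max_i|m_i|$, the condition on $\lambda$ in Assumption 3.1 reads

$$k>\beta+\bar m\sigma . \tag{7.1}$$

In place of Assumption 3.2 we require only that $f$ be *strictly U-shaped*: $f'<0$ on $(0,\bar x)$ and $f'>0$ on $(\bar x,\infty)$, for some target $\bar x=e^{\sigma\bar y}$.

**Theorem 7.1.** *In this setting, for every $\zeta>0$ the equation*

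$$\int_0^\zeta H(\zeta-s)\,\big[f(xe^{\sigma s})-f(xe^{-\sigma s})\big]\,ds=0 \tag{7.2}$$

*has a unique root $x=\tilde x(\zeta)\in(0,\infty)$. The function $\tilde x$ is continuously differentiable, and $\tilde x(0+)=\bar x$. An optimal policy exists. A policy is optimal if and only if, a.e., $|u_t|=U$ and*

$$u_t=U\,\operatorname{sgn}(1-\hat\alpha_t)\,\operatorname{sgn}\big(X_t-\tilde x(|\zeta_t|)\big)$$

*whenever the right side is nonzero. The threshold is constant if and only if $f(\bar xe^s)=f(\bar xe^{-s})$ for all $s$.*

*Proof.* *Step 1: the boundary.* For $\zeta>0$ put

$$I(\zeta,y)=\int_0^\zeta H(\zeta-s)\,[\varphi(y+s)-\varphi(y-s)]\,ds,$$

$$\Phi_\pm(\zeta,y)=\pm\int_0^\zeta H(\zeta-s)\varphi'(y\pm s)\,ds=\int_0^\zeta H'(\zeta-s)\,[\varphi(y\pm s)-\varphi(y)]\,ds .$$

Then $I_y=\Phi_++\Phi_-$ and $I_\zeta=\Phi_+-\Phi_-$. We claim that

$$I\ge0\ \Rightarrow\ \Phi_+>0,\qquad\qquad I\le0\ \Rightarrow\ \Phi_->0 . \tag{7.3}$$

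By symmetry it suffices to prove the first implication. It is clear for $y\ge\bar y$. Let $y<\bar y$ and $g(s)=\varphi(y+s)-\varphi(y)$. From $I\ge0$ we get

$$\int_0^\zeta H(\zeta-s)g(s)\,ds\ge\int_0^\zeta H(\zeta-s)\,[\varphi(y-s)-\varphi(y)]\,ds>0 .$$

Since $\varphi$ is U-shaped, $g$ changes sign exactly once, from negative to positive, at some $s_0\in(0,\zeta)$. The function $H'(s)/H(s)=k\coth ks+\beta\coth\beta s$ is positive and decreasing. Therefore

$$\Phi_+\ge\frac{H'}{H}(\zeta-s_0)\int_0^\zeta H(\zeta-s)g(s)\,ds>0 ,$$

which proves (7.3).

Now $I<0$ for $y\le\bar y-\zeta$ and $I>0$ for $y\ge\bar y+\zeta$. By (7.3), $I_y>0$ at every zero of $I$. So $I(\zeta,\cdot)$ has a unique zero $b(\zeta)$, and $b(0+)=\bar y$. Set $\tilde x=e^{\sigma b}$. The implicit function theorem shows that $b\in C^1$ and that, on its graph,

$$1\pm b'=\frac{2\Phi_\mp}{\Phi_++\Phi_-}>0,\qquad\text{hence}\qquad(1+b')\Phi_+=(1-b')\Phi_- . \tag{7.4}$$

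*Step 2: the mixed derivative.* Let $\Omega_\pm=\{\zeta>0,\ \pm(y-b(\zeta))>0\}$. Since $|b'|<1$, $\Omega_\pm$ is the disjoint union of the segments

$$\{(\eta,e\mp\eta):0<\eta<\zeta^*(e)\},\qquad\pm(e-\bar y)>0 .$$

Here $\zeta^*(e)$ is the abscissa at which the line meets the graph of $b$, or $+\infty$ if it does not. Define

$$w(\zeta,e\mp\zeta)=\pm2\beta\sinh(k\zeta)\int_\zeta^{\zeta^*(e)}\frac{\Phi_\pm(\eta,e\mp\eta)}{\sinh^2(k\eta)}\,d\eta\qquad\text{on }\Omega_\pm . \tag{7.5}$$

Put $w=0$ on the graph, and extend $w$ as an odd function of $\zeta$.

Write $\Psi_0$ and $c_0$ for $\Psi$ and $c$ at $t=0$. From $H(\zeta-s)\le e^{-ks}\sinh(k\zeta)\cosh(\beta\zeta)$ we get $|\Phi_\pm|\le C\min\{\zeta,1\}\sinh(k\zeta)\Psi_0$. So the integrand in (7.5) is at most $Ce^{-k\eta}\Psi_0(\eta,e\mp\eta)$. Along the line, $\Psi_0$ grows at exponential rate at most $\beta+\bar m\sigma$. By (7.1) the integral converges and $|w|\le C\Psi_0$.

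By (7.3), $\pm w>0$ on $\Omega_\pm$. By Fatou's lemma $\pm w$ is lower semicontinuous there, hence locally bounded below by a positive constant.

Let $\omega(\eta)=w(\eta,e\mp\eta)$. Formula (7.5) gives

$$\sinh^2(k\eta)\Big(\frac{\omega}{\sinh k\eta}\Big)'=\mp2\beta\,\Phi_\pm(\eta,e\mp\eta)=-2\beta\int_0^\eta H(s)\varphi'(e\mp s)\,ds .$$

Differentiating, we find $\frac12\omega''-\frac{k^2}2\omega+(c_0)_{\zeta y}=0$ along the segment. Moreover $\omega(0)=0$ and $\omega'$ is bounded near $0$. When $\zeta^*<\infty$,

$$\omega(\zeta^*)=0,\qquad\omega'(\zeta^*)=\mp\frac{2\beta\,\Phi_\pm(\zeta^*,b(\zeta^*))}{\sinh k\zeta^*} .$$

*Step 3: the equation for $w$.* We show that, in distributions on $\mathbb R^2$,

$$\big(\tfrac{k^2}2-\tfrac12\Delta\big)w=(c_0-|w|)_{\zeta y}. \tag{7.6}$$

Both sides are odd in $\zeta$. It therefore suffices to use test functions $\psi$ which are odd in $\zeta$, and to integrate over $\zeta>0$. Since $|w|=\pm w$ on $\Omega_\pm$, we must show that $T_++T_-=0$, where

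$$T_\pm=\int_{\Omega_\pm}\Big(w\,\big(\tfrac12(\partial_\zeta\mp\partial_y)^2-\tfrac{k^2}2\big)\psi+(c_0)_{\zeta y}\,\psi\Big).$$

Integrate by parts twice along each segment. At $\eta=0$ both $\omega$ and $\psi$ vanish. Only the term $-\frac12\omega'\psi$ at a finite endpoint $\zeta^*$ remains. On the graph, $|de|=(1\pm b')\,d\zeta$. Hence

$$T_\pm=\pm\beta\int_0^\infty\frac{(1\pm b'(\zeta))\,\Phi_\pm(\zeta,b(\zeta))}{\sinh k\zeta}\,\psi(\zeta,b(\zeta))\,d\zeta ,$$

and $T_++T_-=0$ by (7.4).

*Step 4: the value function.* Let $\mathbf B$ be a standard planar Brownian motion, and set

$$V_0=\mathbb E\int_0^\infty e^{-k^2s/2}\,(c_0-|w|)(\cdot+\mathbf B_s)\,ds .$$

Since $k^2>\beta^2+\bar m^2\sigma^2$, $V_0$ is continuous and $|V_0|\le C\Psi_0$. It satisfies $(\frac{k^2}2-\frac12\Delta)V_0=c_0-|w|$ in distributions.

By (7.6), any mollification $g$ of $(V_0)_{\zeta y}-w$ solves $\Delta g=k^2g$, and $|g|\le C\Psi_0$. Itô's formula gives $g=e^{-k^2s/2}\,\mathbb Eg(\cdot+\mathbf B_s)$, which tends to $0$ as $s\to\infty$. Thus $(V_0)_{\zeta y}=w$. As $k^2/2=\lambda+\beta^2/2$, the triple $(e^{-\beta^2t/2}V_0,\ e^{-\beta^2t/2}w,\ b)$ is a threshold solution. Theorem 5.1 gives the statements on optimal policies.

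Finally, if $\varphi$ is symmetric about $\bar y$, then $b\equiv\bar y$. Conversely, a constant $b$ must equal $b(0+)=\bar y$. Then the convolution of $H$ with $s\mapsto\varphi(\bar y+s)-\varphi(\bar y-s)$ vanishes, and taking Laplace transforms shows that this function is zero. ∎

### 7.2. The quadratic cost

We now take the smoothing cost of [4], $f(x)=(x-\bar x)^2$, so that (7.1) becomes $k>\beta+2\sigma$. The *certainty equivalent* policy treats the posterior mean $\hat\theta=\beta\tanh\beta\zeta$ as the true value, and so uses the informed threshold $\tilde x_{\hat\theta}$. For $j\in\{\sigma,2\sigma\}$ put

$$E_j(\zeta)=\frac{\cosh((k+\beta)\zeta)-\cosh j\zeta}{(k+\beta)^2-j^2}-\frac{\cosh((k-\beta)\zeta)-\cosh j\zeta}{(k-\beta)^2-j^2}.$$

**Corollary 7.1.** *In the setting of Theorem 7.1, let $f(x)=(x-\bar x)^2$. For $\zeta>0$ and $0<\vartheta\le\beta$,*

$$\tilde x(\zeta)=\bar x\,\frac{E_\sigma(\zeta)}{E_{2\sigma}(\zeta)},\qquad\qquad\tilde x_\vartheta=\bar x\,\frac{(\vartheta+\sqrt{2\lambda+\vartheta^2})^2-4\sigma^2}{(\vartheta+\sqrt{2\lambda+\vartheta^2})^2-\sigma^2}.$$

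*As $\zeta$ increases, $\tilde x(\zeta)$ decreases strictly from $\bar x$ to $\tilde x_\beta$, whereas $\tilde x_{\hat\theta}$ increases strictly to $\tilde x_\beta$. In particular*

$$\tilde x_{\hat\theta}<\tilde x_\beta<\tilde x(\zeta)<\bar x . \tag{7.7}$$

*Proof.* We have $f(xe^{\sigma s})-f(xe^{-\sigma s})=2x^2\sinh2\sigma s-4x\bar x\sinh\sigma s$. Since $2H(s)=\cosh((k+\beta)s)-\cosh((k-\beta)s)$, direct integration gives $\int_0^\zeta H(\zeta-s)\sinh(js)\,ds=\frac j2E_j(\zeta)$. Substituting in (7.2) yields the first formula.

By Remark 5.1 this is the threshold of Theorem 6.1. By Proposition 6.1, its limit as $\zeta\to\infty$ is $\tilde x_\beta$. Computing the limit, with $\vartheta$ in place of $\beta$, gives the second formula, which is strictly increasing in $\vartheta$.

Finally, $\bar x/\tilde x(\zeta)$ is the mean of $\cosh\sigma s$ under the density on $(0,\zeta)$ proportional to $H(\zeta-s)\sinh\sigma s$. For $\zeta<\zeta'$, the ratio $H(\zeta-s)/H(\zeta'-s)$ is strictly decreasing in $s\in(0,\zeta)$, because $H'/H$ is strictly decreasing. These densities therefore increase with $\zeta$ in the likelihood ratio order, and the mean increases strictly. ∎

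The reversal has a simple interpretation. Shocks are proportional to the debt ratio, so an informed government aims below its target as a precaution. Certainty equivalence mistakes an instrument of uncertain sign for a weak instrument, and so calls for more precaution. But when the evidence is weak, it will probably soon return to $\zeta=0$, where the two instruments are equally good. The current choice then matters only over a short period, and the precautionary motive is small.

Table 1 evaluates the formulas for $\bar x=60\%$, $\sigma=0.2$, $U=1$, $\alpha\in\{0.9,1.1\}$ and $\lambda=0.375$.

**Table 1.** *Debt thresholds as the government learns.*

| Probability of the more likely multiplier | Optimal | Certainty equivalent |
|---|---|---|
| $\downarrow50\%$ | 60.0% | 49.9% |
| $75\%$ | 59.7% | 54.4% |
| $90\%$ | 59.0% | 56.0% |
| $99\%$ | 57.5% | 56.7% |
| $\uparrow100\%$ | 56.7% | 56.7% |

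**Remark 7.1.** By Theorem 7.1, the certainty equivalent policy is not optimal from any initial state lying strictly between the two thresholds. This failure is not confined to $r-g_0=\sigma^2/2$. Take $b_Z=\sigma_Z=\rho=0$ and regard the drift as a factor which does not move. The thresholds of Theorem 6.1 are continuous in the factor. Hence, for each fixed $\zeta>0$, the inequalities (7.7) persist when $r-g_0$ is close enough to $\sigma^2/2$.

## Conclusions

A government can manage its debt optimally by a threshold rule even when it does not know whether austerity works. Under Assumption 3.2, Theorem 6.1 describes all optimal policies in the presence of a stochastic interest rate and growth rate. In the driftless two-point case, Theorem 7.1 gives the optimal debt level as an explicit function of the government's confidence. It shows that the belief-independent threshold of the classical adaptive control problem is a consequence of the symmetry of the cost.

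The proofs use equal bounds on surplus and deficit, a multiplier which is constant in time, and a cost which does not depend on the policy. They do not cover a general smoothing cost combined with an unbalanced prior that charges both sides of one. We have also not proved that the optimal policy is unique in law.

## References

[1] V. E. Beneš, I. Karatzas and R. W. Rishel. The separation principle for a Bayesian adaptive control problem with no strict-sense optimal law. In *Applied Stochastic Analysis*, Stochastics Monographs 5, 121–156. Gordon and Breach, 1991.

[2] D. A. Berry. A Bernoulli two-armed bandit. *Ann. Math. Statist.*, 43:871–897, 1972.

[3] O. J. Blanchard and D. Leigh. Growth forecast errors and fiscal multipliers. *Amer. Econ. Rev.*, 103(3):117–120, 2013.

[4] M. Brachetta and C. Ceci. A stochastic control approach to public debt management. arXiv:2107.10491, 2021.

[5] H. Brezis and L. C. Evans. A variational inequality approach to the Bellman-Dirichlet equation for two elliptic operators. *Arch. Rational Mech. Anal.*, 71:1–13, 1979.

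[6] A. Cadenillas and R. Huamán-Aguilar. Explicit formula for the optimal government debt ceiling. *Ann. Oper. Res.*, 247:415–449, 2016.

[7] G. Callegaro, C. Ceci and G. Ferrari. Optimal reduction of public debt under partial observation of the economic growth. *Finance Stoch.*, 24:1083–1132, 2020.

[8] C. Ceci and L. Semerari. Explicit solution to a government debt reduction problem: a stochastic control approach. arXiv:2512.15296, 2025.

[9] Z. Chen, Y. Lin and J. Zhang. A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821, 2022.

[10] S. N. Cohen, C. Knochenhauer and A. Merkel. Optimal adaptive control with separable drift uncertainty. arXiv:2309.07091, 2023.

[11] J. B. DeLong and L. H. Summers. Fiscal policy in a depressed economy. *Brookings Papers on Economic Activity*, Spring:233–297, 2012.

[12] D. Feldman. Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.*, 33:847–856, 1962.

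[13] G. Ferrari. On the optimal management of public debt: a singular stochastic control problem. *SIAM J. Control Optim.*, 56:2036–2073, 2018.

[14] G. Ferrari and N. Rodosthenous. Optimal control of debt-to-GDP ratio in an $N$-state regime switching economy. *SIAM J. Control Optim.*, 58:755–786, 2020.

[15] C. Jia. Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control. arXiv:2609.33154, 2026.

[16] I. Karatzas and D. L. Ocone. The resolvent of a degenerate diffusion on the plane, with application to partially observed stochastic control. *Ann. Appl. Probab.*, 2:629–668, 1992.

[17] I. Karatzas and D. L. Ocone. The finite-horizon version for a partially-observed stochastic control problem of Beneš and Rishel. *Stochastic Anal. Appl.*, 11:569–605, 1993.

[18] N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

[19] A. Mandelbaum, L. A. Shepp and R. J. Vanderbei. Optimal switching between a pair of Brownian motions. *Ann. Probab.*, 18:1010–1033, 1990.
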